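# Computation of Matrix Chain Products for Changing Chains, for Subchains, and in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Hu and Shing showed that an optimum order for a chain of $n-1$ matrices can be found in $O(n\log n)$ time. We strengthen their theorem for chains whose dimensions are integers bounded by a polynomial in $n$. For any fixed $\varepsilon>0$, the exact optimum cost can be maintained under changes, insertions and deletions of dimensions in $O(n^{2/3+\varepsilon})$ expected time per operation. The optimum costs of any $q\le n^2$ subchains can be found in $O(n^{1+\varepsilon}\sqrt q)$ expected time. For a single chain, an optimum order can be found in $O(\log^2 n)$ parallel time with $O(n\log n)$ work. Under the combinatorial 4-clique and Boolean matrix multiplication hypotheses, no combinatorial algorithm improves the exponents in the first bound or, for $q\le n$, in the second.

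## 1. Introduction

Let $w_1,\dots,w_n$ be integers between $1$ and $W$, and let $M_i$ be a $w_i\times w_{i+1}$ matrix. We wish to evaluate

$$M_1\times M_2\times\cdots\times M_{n-1}, \tag{1}$$

where multiplying an $a\times b$ matrix by a $b\times c$ matrix costs $abc$. The *optimum cost* of (1) is the least total cost over all orders of multiplication. A *subchain* is a product of consecutive factors of (1).

Dynamic programming [7] gives the optimum costs of all subchains in $O(n^3)$ time. For a single chain, Yao [17] needs $O(n^2)$ time and Hu and Shing [10] need $O(n\log n)$ time. Corrected and simplified proofs appear in [13][15], and the bound is refined in [16] for chains with few local minima. Parallel algorithms of nearly linear work are given in [6][14]. The least work we know of for polylogarithmic time is $O(n\log^{3/2}n)$, due to Bradford, Rawlins and Shannon [6], who leave open whether the work of [10] can be matched.

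With these methods, changing one dimension costs $O(n\log n)$ time, and $q$ subchains cost $O(\min(qn\log n,\,n^3))$ time. We know of no earlier polynomial improvement of either bound.

In this paper we prove the following. Here $\ell=\log(nW)$, the constant $\varepsilon>0$ is arbitrary, and the machine has words of $\Theta(\ell)$ bits.

* A chain can be updated in $O(n^{2/3+\varepsilon})$ expected time, so that the optimum cost of the chain or of any subchain is available in $O(n^{2/3}\ell^4)$ time (Theorem 4).
* Any $q\le n^2$ subchains can be solved in $O(nq^{1/2+\varepsilon}\ell^4)$ expected time. For polynomial $W$, the whole table of [7] is thus filled in $O(n^{2+\varepsilon})$ expected time (Theorem 5).
* An optimum order can be found deterministically on a CREW PRAM in $O(\ell\log n)$ time with $O(n\ell)$ work. For polynomial $W$, this matches the work of [10] (Theorem 2).

All answers are exact, and randomness affects only the running time. We do not improve the sequential time for one fixed chain. Unlike the bounds of [6][10], ours depend on $W$. Section 6 gives reductions that account for the exponents $2/3$ and $1/2$.

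## 2. Partitioning a convex polygon along bridges

Place the weights $w_1,\dots,w_n$, $n\ge3$, around a convex polygon. A *partition* divides the polygon into triangles by non-crossing diagonals, called *arcs*. Its cost is the sum, over the triangles, of the product of the three weights. The optimum cost of (1) is the least cost of a partition, and partitions correspond to orders [10, Part I, Lemma 1].

We may assume that the weights are distinct. To arrange this, put $\rho=7n^2W^2$ and replace $w_i$ by $\rho w_i+t_i$, with distinct tags $0\le t_i<n$. A partition of cost $c$ now has cost in $[\rho^3c,\rho^3(c+1))$, so the original optimum is recovered by rounding. The new weights have $O(\ell)$ bits. From now on a vertex and its weight have the same name.

We use one theorem about optimum partitions.

**Fact 1** ([10, Part I, Theorem 1], in the form [13, Theorem 1.1]). If the weights are distinct, every optimum partition joins the smallest vertex to the second and third smallest, by arcs or sides.

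Following Yao [17], call a clockwise boundary path a *bridge* if each interior vertex is larger than both ends. A side is a bridge without interior. For a bridge $e$ we write $a<b$ for its ends and call $a$ its *lower end*. If $e$ is not a side, $m$ denotes its smallest interior vertex. This vertex splits $e$ into two bridges: the *near child* $e'$, with ends $a,m$, and the *far child* $e''$, with ends $b,m$.

Let $z$ be the smallest vertex of the polygon. The two paths between $z$ and the second smallest vertex are the *roots*. They and their descendants form the *bridge forest*, which has $O(n)$ nodes and whose leaves are the sides. Along a downward path, neither $a$ nor $m$ decreases.

For a side put $C(e)=0$ and $F_e(x)=xab$. For any other bridge and all $x>0$ put

$$C(e)=C(e')+F_{e''}(a), \tag{2}$$

$$F_e(x)=\min\{\,xab+C(e),\ \ F_{e'}(x)+F_{e''}(x)\,\}. \tag{3}$$

This is essentially the recurrence of [17][13].

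**Lemma 1.** $C(e)$ is the optimum cost of the polygon formed by the vertices of $e$. For $x<a$, $F_e(x)$ is the optimum cost when a vertex $x$ is added to this polygon between the two ends. The optimum cost of the whole polygon is the sum of the values of $C$ at the roots.

**Proof.** Use induction on $e$. In the first polygon Fact 1 joins $a$ to $m$, which gives (2).

In the second polygon, if no arc meets $x$, then $xab$ is a triangle. If an arc meets $x$ and does not end at $m$, then $m$ is the third smallest vertex on its side of that arc. Fact 1, applied to that subpolygon, joins $x$ to $m$. Thus either $xab$ is a triangle or $x$ is joined to $m$, and these are the two alternatives of (3).

The last assertion is Fact 1 again. ■

**Lemma 2.** (i) $F_e$ is concave and piecewise linear, with integer coefficients and all slopes at least $ab$. It has no more breakpoints than $e$ has interior vertices. If $e$ is not a side, there is a number $s_e$ such that the first alternative attains the minimum in (3) exactly when $x\ge s_e$.

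(ii) If the first alternative attains the minimum at some $x\le a$, then

$$\frac1x-\frac1a\le\frac1b-\frac1m,\qquad\text{and hence}\qquad m-b\ge a-x. \tag{4}$$

**Proof.** (i) By induction, the second alternative has slopes at least $am+bm>ab$. The first is a line of slope $ab$, so it crosses the second at most once and adds at most one breakpoint.

(ii) We have $F_{e'}(x)\le xam+C(e')$, and (i) gives $F_{e''}(x)\le F_{e''}(a)-(a-x)bm$. With (2), the hypothesis yields $(a-x)bm\le xa(m-b)$. This is the first inequality. The second follows because $xa\le bm$. ■

Inequality (4) is Theorem 2 of [10, Part I], and $s_e$ plays the role of the supporting weight there.

*Unfold* the recurrence from the roots, choosing a minimizing alternative at each use of (3). This produces an optimum partition. Call a bridge *closed* if its value of $C$ is used. The ends of a closed bridge are joined in the partition.

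It is shown in [5] that certain deep optimum orders require exponentially large dimensions. We need a local statement of this kind: above the lower end of a closed bridge there is a large gap.

**Theorem 1.** Every closed bridge other than a side satisfies

$$m-z\ \ge\ \tfrac{10}{9}\,(a-z). \tag{5}$$

**Proof.** The claim is trivial when $a=z$. Passing to a near child preserves $a$ and increases $m$. It therefore suffices to treat a bridge $e$ that is closed by the first alternative of (3).

Let $e_1,\dots,e_t=e$ be the bridges closed in this way on the path from the root to $e$. Let $e_i$ have ends $x_i<b_i$ and smallest interior vertex $m_i$. Put $x_0=z$ and $g_i=m_i-x_i$. The argument of $F$ at $e_i$ is $x_{i-1}$, so (4) gives

$$g_i\ \ge\ b_i-x_{i-1}\ \ge\ x_i-x_{i-1}.$$

For $i\ge2$, one end of $e_i$ is interior to $e_{i-1}$. Thus $b_i\ge m_{i-1}$, and $g_i\ge g_{i-1}$.

Suppose that (5) fails, that is, $x_t-z>9g_t$. Every difference $x_i-x_{i-1}$ is at most $g_t$, so $t>9$. Put $d=x_{t-4}-z$. Then $d\ge x_t-z-4g_t$, whence

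$$b_t-z\ <\ x_t-z+g_t\ <\ 2d. \tag{6}$$

Draw the segment from $z$ to the midpoint of the arc $x_tb_t$, and consider the triangles it passes through. The first is some triangle $zpp'$. Each later one has exactly one edge that the segment does not meet. Let $\pi_j$ be the product of the ends of that edge, and let $o_j\ge z$ be the opposite vertex.

The union of these triangles is a convex polygon. It can be partitioned instead by joining $z$ to all its vertices, at cost $z\sum\pi_j+zx_tb_t$. Since our partition is optimum,

$$\sum_j\pi_j(o_j-z)\ \le\ z(x_tb_t-pp'). \tag{7}$$

The segment crosses the four arcs that join the ends of $e_{t-4},\dots,e_{t-1}$. Each crossing enters a triangle whose vertices are all at least $x_{t-4}=z+d$. So the left side of (7) is at least $4d(z+d)^2$. By (6), the right side is less than

$$z\big((z+2d)^2-z^2\big)=4dz(z+d).$$

This is a contradiction. ■

Define *thresholds* by

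$$\theta_0=z+1,\qquad \theta_{i+1}=z+\lceil\tfrac{10}9(\theta_i-z)\rceil,$$

stopping when the largest weight is passed. There are $O(\ell)$ of them. A bridge other than a side is *critical* if $a<\theta\le m$ for some threshold $\theta$, and *idle* otherwise. The near child of a critical bridge is critical or a side.

**Corollary 1.** Replace (2) by $C(e)=\infty$ on any set of idle bridges. The values of $C$ at the roots do not change, and unfolding the modified recurrence gives an optimum partition.

**Proof.** Consider a closed bridge that is not a side. If $a=z$, then $a<\theta_0\le m$. If $\theta_i\le a<\theta_{i+1}$, then (5) and the integrality of $m$ give $m\ge\theta_{i+1}$. So the bridge is critical. The modification can only increase values, and it leaves an optimum unfolding available. ■

**Lemma 3.** Fix a downward path and a threshold $\theta$. Let $e_0$ be the first bridge on the path with $m\ge\theta$. All later bridges on the path with $a<\theta$ have the same lower end. Consequently, the critical bridges on a downward path have $O(\ell)$ different lower ends.

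**Proof.** The bridge after $e_0$ has at most one vertex smaller than $\theta$, and it contains all later bridges. Each threshold therefore accounts for at most two lower ends. ■

## 3. A parallel algorithm

In this section $C(e)=\infty$ for every idle bridge. Among the bridges that are not sides, let $\mathcal A_\theta$ consist of those with $a<\theta\le b$, and $\mathcal B_\theta$ of those with $b<\theta\le m$. The critical bridges are exactly the members of these families.

**Algorithm I**

*Step 1.* Build the bridge forest and the thresholds.

*Step 2.* Take the thresholds in decreasing order. For each $\theta$, compute $C$ on $\mathcal A_\theta$ in one round, and then on $\mathcal B_\theta$ in another.

*Step 3.* Mark the roots closed and go through the rounds in reverse. In each round, follow the minimizing choices of that round from the members already marked. Record the triangles and mark the closed bridges that are reached. Ties in (3) always go to the first alternative.

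**Theorem 2.** Algorithm I finds an optimum partition on a CREW PRAM in $O(\ell\log n)$ time with $O(n\ell)$ work.

**Proof.** Every vertex except the two smallest is the vertex $m$ of exactly one bridge. The ends of that bridge are the nearest smaller vertices on its two sides. The parent of a non-root bridge is the bridge whose $m$ is its larger end. Nearest smaller values take $O(\log n)$ time and $O(n)$ work [4], so Step 1 is within the bounds.

Let $e\in\mathcal A_\theta$. Its near child is in $\mathcal A_\theta$ or is a side. Every bridge in the subtree of its far child has both ends at least $\theta$. If such a bridge is critical, it is so for a larger threshold, and its value of $C$ is already known. Hence $\mathcal A_\theta$ consists of chains of near children, and the tops of these chains have disjoint subtrees. Within each subtree, (2) and (3) require $F$ at just one argument, the common lower end of the chain.

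Now let $e\in\mathcal B_\theta$. Each proper descendant has an end at least $\theta$. If it is critical, it lies in $\mathcal A_\theta$ or is critical for a larger threshold. So the members of $\mathcal B_\theta$ also have disjoint subtrees, in which all required values of $C$ are known and $F$ is required at one argument.

Each round therefore evaluates all nodes of a forest of expressions in $\min$ and $+$, of total size $O(n)$. The functions $y\mapsto\min(c,y+c')$ are closed under composition, so tree contraction does this in $O(\log n)$ time and $O(n)$ work. The Euler tour technique distributes the arguments and follows the choices in Step 3 within the same bounds. Both techniques are described in [11].

A closed bridge that occurs as a known constant in one round belongs to an earlier round, so Step 3 unfolds it afterwards. There are $O(\ell)$ rounds, and the partition is optimum by Corollary 1. ■

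## 4. A single block

A *block* is a sequence of consecutive vertices. Its *right staircase* consists of the vertices smaller than all later ones in the block. Its *left staircase* consists of those smaller than all earlier ones.

List either staircase in increasing order as $b_1<\dots<b_h$. The path between $b_i$ and $b_{i+1}$ is a bridge, which we call a *step*. Write $F_i$ for its function. We shall need the quantities

$$\Sigma(j_0,j_1;x)=\sum_{j_0\le i<j_1}F_i(x), \tag{8}$$

$$\Pi(j_0,j_1;x,a)=\min_{j_0\le j\le j_1}\big\{xab_j+\Sigma(j_0,j;x)-\Sigma(j_0,j;a)\big\}. \tag{9}$$

The difficulty with (9) is that both $x$ and $a$ come from outside the block and are not known in advance.

We use two geometric results. The *minimization diagram* of a family of bivariate functions is the planar map obtained by projecting their lower envelope.

**Fact 2** [1]. Take two families of bivariate algebraic functions of bounded degree, with $r$ functions in all. For every $\delta>0$, the overlay of their minimization diagrams has complexity $O(r^{2+\delta})$.

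**Fact 3** [8]. In a finite range space of bounded VC-dimension, $O(K\log K)$ independent uniform draws hit, with probability at least $3/4$, every range that contains more than a fraction $1/K$ of the elements.

The sampling below follows the intersection-sensitive cuttings of [3]. Our functions can have many pieces, so we apply it only to groups of functions whose differences are polynomials in the current region.

**Lemma 4.** Let $N$ be $h$ plus the total number of breakpoints of $F_1,\dots,F_{h-1}$, and put

$$f_j(x,a)=xab_j+\Sigma(1,j;x)-\Sigma(1,j;a).$$

After $O(N^{2+\varepsilon})$ expected preprocessing time, $\min_jf_j(x,a)$ and a minimizing index can be found in $O(\log N)$ time for any weights $x,a$.

**Proof.** Store all the functions $\Sigma(1,j;\cdot)$ explicitly, in $O(N^2)$ time. Any $f_j$ can then be evaluated in $O(\log N)$ time.

By a *curve* we mean a vertical segment or a connected piece of the graph of a linear-fractional function in the $(x,a)$-plane. A *cell* is an open region lying between two non-vertical curves over an interval of $x$. Each breakpoint $s$ of each $F_i$ gives two lines, $x=s$ and $a=s$, counted with multiplicity. Such a line is *active* in a cell if it meets the cell.

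Let $r$ be a large constant. We build a search tree. A node of *size* $t$ holds a cell $\Delta$, its active lines in sorted order, and a sorted list $J$ of indices. We maintain three conditions:

* at most $t/r$ lines are active;
* $|J|\le t$;
* $\min_{j\in J}f_j=\min_jf_j$ on $\Delta$.

The root has size $2rN$, holds all indices, and has as its cell a square containing all pairs of possible weights. A node of size less than $r$ is a leaf. Any other node is divided into children of size $9t/r$, as follows.

(a) *Groups.* Cut $J$ between consecutive members $j<j'$ whenever some $F_i$ with $j\le i<j'$ has an active line. Cut further into groups of at most $r$ members. The number of groups is $G\le 2t/r+1\le3t/r$.

If $j_0$ is the first member of a group and $j$ is any member, then on $\Delta$ the difference $f_j-f_{j_0}$ equals a polynomial $c_0+c_1x+c_2a+c_3xa$. Its coefficients are read from the stored functions at any point of $\Delta$. The polynomials of one group are distinct, since the $b_j$ are. Form their minimization diagram. Each of its edges consists of $O(1)$ curves.

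(b) *Lines.* Choose at most $r$ of the active vertical lines, evenly spaced in sorted order, so that each resulting open strip contains at most a fraction $1/r$ of them. Do the same for the horizontal lines.

(c) *Sample.* Say that two curves cross if their relative interiors have an isolated common point. By Fact 2 there is an integer $K=O(r^{2+\delta})$, with $K\ge r^2$, that bounds each of the following:

* the number of curves in one diagram;
* the number of crossings between two diagrams;
* the number of crossings between one diagram and the chosen lines of one direction.

For the last bound, note that $r$ parallel lines form the minimization diagram of $r+1$ linear functions.

Pad the list of all diagram curves with empty curves to length $GK$, and make $k=O(K\log K)$ independent draws from it. Two draws cross with probability at most $G^2K/(GK)^2=1/K$. One draw has at most two crossings with the chosen lines in expectation. The vertical decomposition of $\Delta$ by the drawn curves and the chosen lines therefore has an expected

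$$O(k^2/K+k+r^2)=O(K\log^2K)$$

cells.

Curves and cells have bounded algebraic descriptions, so the ranges "all curves meeting a given cell" have VC-dimension bounded independently of $r$. No cell of the decomposition meets a drawn curve. By Fact 3 and Markov's inequality, with probability at least $1/2$ there are $O(K\log^2K)$ cells and each meets at most $G$ curves of the list. We test this and repeat the draw until it holds. The cells then become the children.

(d) *New lists.* For a child cell, keep in each group the indices whose faces meet the cell. This preserves the minimum on the cell. A cell that meets $c$ curves of a diagram meets at most $1+2c$ of its faces. So at most $3G\le9t/r$ indices are kept. By (b), at most $t/r^2$ lines stay active. The three conditions thus hold for the child.

Since $r$ is constant, a node takes $O(t\log N)$ expected time. All geometric tests have bounded degree in integers of $O(\ell)$ bits and take $O(1)$ word operations. Choose $r$ so large that the number of children is at most $(r/9)^{2+2\delta}$. The tree then has depth $O(\log N)$ and is built in $O(N^{2+2\delta}\log N)$ expected time. Take $\delta=\varepsilon/3$.

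A query descends through cells whose closures contain $(x,a)$ and evaluates the fewer than $r$ functions at the leaf. By continuity, the third condition also holds on the closure of a cell. ■

**Lemma 5.** A block of $B$ vertices can be *prepared* in $O(B^{2+\varepsilon})$ expected time, so that (8) and (9), with a minimizing index, can be evaluated on either staircase in $O(\log^2(2B))$ time.

**Proof.** The block contains $O(B)$ bridges. By Lemma 2 we can compute $C(e)$, $s_e$ and the whole function $F_e$ for all of them in $O(B^2)$ time, by merging lists of breakpoints. Store these, the two smallest vertices, the staircases, and the functions $\Sigma(1,j;\cdot)$.

The steps of a staircase have disjoint interiors, so they have at most $B$ breakpoints in all. Apply Lemma 4, with $\varepsilon/2$, to every dyadic interval of indices. Each of the $O(\log(2B))$ levels takes $O(B^{2+\varepsilon/2})$ expected time. The range in (9) is a union of $O(\log(2B))$ dyadic intervals, and their answers are combined by adding offsets of the form (8). ■

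## 5. A polygon made of blocks

Suppose that the boundary of a polygon with at most $n$ vertices is divided into $k$ prepared blocks. The $k$ sides between consecutive blocks are the *junctions*. A bridge is *spanning* if it contains a junction. Every other bridge lies in one block and has already been solved. In this section $C(e)=\infty$ for the idle spanning bridges only.

There can be $\Theta(n)$ spanning bridges, so we describe them implicitly. Let a spanning bridge run clockwise from $p$ to $p'$. Then $p$ is on the right staircase of its block and $p'$ is on the left staircase of its block. The smallest interior vertex is the least of the following three, omitting any that do not exist:

* the successor of $p$ on its staircase;
* the successor of $p'$ on its staircase;
* the smallest vertex $\mu$ of the whole blocks in between.

In the first two cases, one child is a step and the other is a spanning bridge with the same junctions. In the third case both children are spanning, and they divide the junctions between them. If none of the three exists, the bridge is a junction.

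The bridges with a given nonempty set of junctions thus form a downward path, which we call a *strand*. The strands form a binary forest with $k$ leaves, so there are fewer than $2k$ of them.

Walking down a strand merges two sorted staircases until $\mu$ is reached. A balanced tree on the block minima, built in $O(k)$ time, gives $\mu$ in $O(\log n)$ time. Given the top of a strand, its length and its $i$-th bridge can then be found in $O(\log n)$ time by binary search and selection in two sorted arrays.

We cut each strand into *segments*. The last bridge is a segment by itself. In the rest of the strand, for each threshold $\theta$, cut immediately before and after the first bridge with $m\ge\theta$, and immediately before the first with $a\ge\theta$.

**Lemma 6.** Let a segment with more than one bridge run from $e$ down to $\bar e$. Then one of the following holds.

(i) All its bridges are idle, and $F_e(x)-F_{\bar e}(x)$ is the sum of two expressions (8), one for each staircase.

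(ii) All its bridges are critical and have the same lower end $a$. Their other ends are consecutive vertices $b_{j_0},\dots,b_{j_1}$ of one staircase, and

$$C(e)=C(\bar e)+\Sigma(j_0,j_1;a), \tag{10}$$

$$F_e(x)=\min\{\,C(e)+\Pi(j_0,j_1;x,a),\ \ \Sigma(j_0,j_1;x)+F_{\bar e}(x)\,\}. \tag{11}$$

**Proof.** For each threshold, the conditions $a<\theta$ and $m\ge\theta$ are constant on a segment. So its bridges are all idle or all critical. In the idle case only the second alternative of (3) is available, which gives (i).

In the critical case the segment lies after the first bridge of the strand with $m\ge\theta$, for a threshold $\theta$ that makes it critical. By Lemma 3 the lower end is constant. Each bridge after $e$ is then the near child of its predecessor, and the far children are consecutive steps. Iterating (2) gives (10).

Now iterate (3). Either we reach $F_{\bar e}(x)$, or we first take the first alternative at the bridge with ends $a,b_j$. The latter costs

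$$\Sigma(j_0,j;x)+xab_j+C(e)-\Sigma(j_0,j;a).$$

Minimizing over $j$ gives (11). ■

Let $X(e)$ be the set of lower ends of the critical proper ancestors of $e$. By Lemma 3 it has $O(\ell)$ members.

**Algorithm II**

*Input:* $k$ prepared blocks in cyclic order.

*Output:* the optimum cost of the polygon they form.

*Step 1.* Find the two smallest vertices, the roots and the thresholds.

*Step 2.* Working downward, find the strands and their segments. Record $X(e)$ for the first and last bridge of each segment.

*Step 3.* Working upward, compute $C(e)$, and $F_e(x)$ for all $x\in X(e)$, at those bridges. At the last bridge of a segment use the modified recurrence directly. Pass from the last bridge to the first by Lemma 6.

*Step 4.* Return the sum of the values of $C$ at the roots.

**Theorem 3.** Algorithm II returns the optimum cost in $O(k\ell^4)$ time. An optimum partition can be listed in $O(n)$ further time.

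**Proof.** A child of the last bridge of a segment is a step or the first bridge of another segment. The set $X$ only grows along a downward path, and it gains the lower end $a$ just below a critical bridge. Hence every value required in Step 3 is available. A root that is not spanning is the first step of a staircase, so its value is stored. The answer is correct by Corollary 1.

There are $O(k\ell)$ segments. Since $a$ and $m$ are monotone, each cut is located by binary search in $O(\log^2n)$ time. Each segment needs $O(\ell)$ evaluations of (8) and (9), at $O(\log^2n)$ time each. The total is $O(k\ell^2\log^2n)$.

To list a partition, build the bridge forest in linear time with a stack and unfold the recurrence. At spanning bridges use the minimizers recorded in Step 3. At the other bridges compare $x$ with $s_e$. ■

**Theorem 4.** A chain of at most $n$ dimensions, all integers in $[1,W]$, can be maintained with the following bounds, after $O(n^{4/3+\varepsilon})$ expected preprocessing time.

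(i) Changing, inserting or deleting a dimension, or moving a contiguous run of dimensions elsewhere, takes $O(n^{2/3+\varepsilon})$ expected time.

(ii) The optimum cost of the chain, or of any subchain, is found in $O(n^{2/3}\ell^4)$ worst-case time.

**Proof.** Put $B=\lceil n^{1/3}\rceil$. Keep the chain in prepared blocks of at most $B$ vertices, with more than $B$ vertices in any two adjacent blocks together. There are $O(n^{2/3})$ blocks. Unused tie-breaking tags are kept in a free list.

An update cuts or alters $O(1)$ blocks, and $O(1)$ merges restore the invariant. Preparing the new blocks takes $O(B^{2+\varepsilon})$ expected time by Lemma 5. The other blocks are unaffected, since the preparation of a block depends only on its own weights.

A subchain consists of $O(n/B)$ whole blocks and at most $2B$ further vertices. Treat each of the latter as a block and apply Theorem 3. ■

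**Theorem 5.** The optimum costs of any $q\le n^2$ subchains of (1) can be found in $O(nq^{1/2+\varepsilon}\ell^4)$ expected time.

**Proof.** Let $B$ be the largest power of two not exceeding $\sqrt q$. Prepare every dyadic interval of at most $B$ vertices, in $O(nB^{1+\varepsilon})$ expected time in all. A subchain is a union of $O(n/B+\log B)$ such intervals. Apply Theorem 3 to each subchain, and use $q\le n\sqrt q$. ■

## 6. A closer look at the exponents

We now show that the minimum in (9) can encode a minimum over arbitrary tables. Let $U(i,g)$, $V(i,h)$ and $c(i)$ be integers in $[0,Z]$, where $1\le i\le I$, $1\le g,h\le T$, $T\ge2$ and $Z\ge1$. Put

$$\Phi(g,h)=\min_i\{U(i,g)+V(i,h)+c(i)\}.$$

A *ladder* consists of positive integers $d_1,\dots,d_{J-1}$ and functions $\varphi_1,\dots,\varphi_{J-1}$. Each function is a sum of *terms* $\mu\min(t,\sigma)$, with $\mu$ a positive integer and $\sigma$ rational. The value of the ladder at $\xi<\alpha$ is

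$$\mathrm{val}(\xi,\alpha)=\min_{1\le j\le J}\ \sum_{i<j}\big(d_i-\varphi_i(\alpha)+\varphi_i(\xi)\big).$$

**Lemma 7.** From the tables one can construct a ladder with $O(IT)$ functions and terms, and for each $(g,h)$ a pair $\xi<0<\alpha$, such that

$$\mathrm{val}(\xi,\alpha)=\Phi(g,h)-\big(Z(1-h)^2+U(1,g)+V(1,1)+c(1)\big).$$

All numerators and denominators are polynomial in $ITZ$. Different pairs $(g,h)$ have different $\xi$. Replacing the table $c$ changes only the $\sigma$ of at most $I$ terms.

**Proof.** Identify the indices $j$ with the pairs $(i,k)$, $1\le k\le T$, in lexicographic order. Put

$$E(i,k)=Z(k-h)^2+U(i,g)+V(i,k)+c(i).$$

For fixed $i$ this is least at $k=h$, so $\min E=\Phi(g,h)$. It suffices to make the summands of the ladder equal to the successive differences of $E$. Set

$$D=2Z(T-1),\qquad M=D+4T+1,\qquad L=4MT+2Z,$$

$$p_g=M-4g,\qquad \Psi_g=L(Mg-2g^2),$$

$$\alpha=Lg+(p_g+1)h,\qquad \beta=Lg+p_gh.$$

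Thus $\alpha-\beta=h$. Also $\beta$ determines $(g,h)$, because $0<p_gh<L$.

We first write each difference of $E$ as

$$\kappa+\Delta c-A(\alpha)+A^*(\beta). \tag{12}$$

Here $\kappa$ does not depend on $g$, $h$ or $c$, the number $\Delta c$ is the change in $c(i)$, and $A,A^*$ are concave and piecewise linear with integer slopes in $[1,M]$.

From $(i,k)$ to $(i,k+1)$ the difference is $\kappa-2Zh$, and we take $A(t)=A^*(t)=2Zt$.

From $(i,T)$ to $(i+1,1)$ the difference is $\kappa+\Delta c+Dh+u_g$, where $u_g=U(i+1,g)-U(i,g)$. We take

$$A(t)=\min_{1\le\gamma\le T}\{\Psi_\gamma+p_\gamma(t-L\gamma)-u_\gamma\}-Dt,$$

$$A^*(t)=\min_{1\le\gamma\le T}\{\Psi_\gamma+(p_\gamma+1)(t-L\gamma)\}-Dt.$$

Let $t=Lg+y$ with $0\le y\le MT$. In these two minima, line $\gamma$ exceeds line $g$ by $2L(g-\gamma)^2+4(g-\gamma)y$, plus $u_g-u_\gamma$ in the first and plus $L(g-\gamma)$ in the second. For $\gamma\ne g$ the excess is at least $|g-\gamma|(L-4MT)-2Z\ge0$. So line $g$ is minimal at both $\alpha$ and $\beta$. This gives $A^*(\beta)-A(\alpha)=Dh+u_g$, as required.

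Next we turn (12) into a summand of a ladder. Take an integer $R\ge L(T+1)$ and put

$$\tau=-Z-\Delta c,\qquad \xi=-2Z-\frac{R-\beta}{M+1}.$$

Define $\varphi$ by its derivative:

$$\varphi'(t)=\begin{cases}(M+1)\,(A^*)'\big(R+(M+1)(t+2Z)\big)&t<-2Z,\\ M+1&-2Z<t<\tau,\\ M&\tau<t<0,\\ A'(t)&0<t<R,\\ 0&t>R.\end{cases}$$

This is a nonincreasing integer step function that ends at zero. So we may take $\varphi$ to be a sum of terms, one for each drop. We keep the unit drop at $\tau$ as a separate term, and it is the only term that depends on $c$. Integration gives

$$\varphi(\alpha)-\varphi(\xi)=A^*(R)-A^*(\beta)+2MZ+Z-\Delta c+A(\alpha)-A(0).$$

Put $d=\kappa+A^*(R)-A(0)+2MZ+Z$. Then $d-\varphi(\alpha)+\varphi(\xi)$ equals (12). Since $A^*(R)\ge A^*(0)+R$, one polynomially large $R$ makes every $d$ positive.

A difference of the first kind uses $O(1)$ terms, and each of the $I-1$ differences of the second kind uses $O(T)$. ■

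**Lemma 8.** From the tables one can construct a sequence $\Gamma$ of $O(IT)$ positive integers, and for each $(g,h)$ two positive integers $x,a$, all polynomial in $ITZ$, with the following properties.

(i) $\Phi(g,h)$ can be recovered in logarithmic time from the optimum cost of the chain $\Gamma,x,a$.

(ii) The numbers $x$ are distinct, and smaller than every $a$ and every entry of $\Gamma$.

(iii) Replacing $c$ changes $O(I)$ entries of $\Gamma$.

Up to logarithmic factors, constructing $\Gamma$ takes $O(IT)$ time, replacing $c$ takes $O(I)$ time, and producing a pair $x,a$ takes $O(1)$ time.

**Proof.** Let $Q$ be a sufficiently large bound, polynomial in $ITZ$, on all counts, numerators and denominators in Lemma 7. Put $\Lambda=Q^3$ and $\eta=Q^{-6}$. We first use rational weights:

$$x=1+\eta\xi,\qquad a=1+\eta\alpha,\qquad b_1=\tfrac32,\qquad b_{j+1}=b_j+\eta\Lambda d_j.$$

The sequence $\Gamma$ lists $b_J,\dots,b_1$ in that order. For each term $\mu\min(t,\sigma)$ of $\varphi_j$, it has three vertices $u,y,u$ between $b_{j+1}$ and $b_j$, where

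$$y=\Lambda\mu/4,\qquad s=1+\eta\sigma,\qquad u=\frac{2}{1/s+1/y}.$$

Then $x,a\in[0.9,1.1]$ and $b_j\in[1.5,1.6]$. Also $u=2+O(\eta Q+1/y)$, which lies in $[1.9,2.1]$. Ties among weights may be broken arbitrarily, since Lemma 1 and inequality (4) remain valid by continuity.

Let $F_j$ be the function of the bridge between $b_j$ and $b_{j+1}$, and let $t\le1.1$. Consider this bridge or any descendant, other than a side or a triple $u,y,u$. Its ends are at least $1.5$ and its smallest interior vertex is at most $2.1$. By (4), the first alternative of (3) would require $1/t\le\frac43-\frac{10}{21}=\frac67$, which is false. So $F_j(t)$ is the sum of the functions of its triples and of its remaining sides.

A triple has the function

$$\min(u^2t+u^2y,\ 2uyt)=u^2t+\nu\min(t,s),\qquad \nu=2uy-u^2=\Lambda\mu+O(1).$$

Hence

$$F_j(t)=\lambda_jt+\sum\nu\min(t,s),\qquad\text{where}\quad\sum_j\lambda_j=O(Q). \tag{13}$$

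The polygon $\Gamma,x,a$ is the bridge with ends $a,b_1$, with the vertex $x$ added. Put $S(a)=\sum_jF_j(a)$. Iterating (2) and (3) as in Lemma 6 shows that its optimum cost is

$$S(a)+\min_j\Big\{xab_j+\sum_{i<j}\big(F_i(x)-F_i(a)\big)\Big\}.$$

By (13), the inner sum is $\eta\Lambda\sum_{i<j}(\varphi_i(\xi)-\varphi_i(\alpha))+O(\eta Q^2)$. Moreover $xa(b_j-b_1)=\eta\Lambda\big(\sum_{i<j}d_i+O(\eta Q^3)\big)$. The optimum cost is therefore

$$S(a)+\tfrac32xa+Q^{-3}\big(\mathrm{val}(\xi,\alpha)+O(1/Q)\big). \tag{14}$$

There are $O(Q)$ weights, each at most $Q^4$. Rounding them to multiples of $Q^{-14}$ changes the cost of every partition by $O(Q^{-5})$ and preserves (ii). Multiplying by $Q^{14}$ then makes them integers.

To evaluate $S(a)$ within $Q^{-5}$, keep the terms of (13), rounded to $O(\log Q)$ bits, in a balanced tree ordered by $s$. Since $\mathrm{val}(\xi,\alpha)$ is an integer, (14) determines it, and Lemma 7 gives $\Phi(g,h)$. Finally, changing one $\sigma$ changes only the two vertices $u$ of its triple, and $O(1)$ contributions to (13). ■

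**Theorem 6.** Consider algorithms that accept all polynomially bounded integer dimensions, and let $\delta>0$.

(i) Fix $0<\lambda\le1$. Suppose that the optimum costs of $q=n^\lambda$ given prefixes of a chain can be found in $O((n\sqrt q)^{1-\delta})$ time. Then the $(\min,+)$ product of two $N\times N$ matrices with polynomially bounded integer entries, and hence the Boolean product, takes $O(N^{3-\delta'})$ time for some $\delta'>0$.

(ii) Suppose that, after polynomial preprocessing, the optimum cost of a chain can be maintained under changes of single dimensions in $O(n^{2/3-\delta})$ amortized time. Then a 4-clique in an $N$-vertex graph can be detected in $O(N^{4-\delta'})$ time for some $\delta'>0$.

(iii) If the time in (ii) is $O(n^{1/2-\delta})$, then the online matrix-vector conjecture of [9] is false.

**Proof.** We may take $\delta$ small, so that the overhead in Lemma 8 is absorbed.

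(i) Take $c=0$, and number the $T^2$ pairs of Lemma 8 so that $x_1>x_2>\cdots$. Form the chain

$$\Gamma,\ H,\ H,\ x_1,a_1,\ x_2,a_2,\ \dots$$

Let $n$ be its length, let $W_0$ bound the weights other than $H$, and put $H=nW_0^3+1$. Consider the prefix that ends at $a_j$. Its unique smallest vertex is $x_j$.

The triangle on the side $HH$ costs $H^2$ times its third vertex. All other triangles together cost less than $H^2$. In an optimum partition that third vertex is therefore $x_j$.

The first $H$ now lies in a subpolygon in which its neighbours are $b_1$ and $x_j$. The triangle on the side $b_1H$ costs at least $Hb_1x_j$, and a second triangle at $H$ would add at least $H>nW_0^3$. So $Hb_1x_j$ is a triangle of the partition. Writing opt for optimum cost, the prefix costs

$$H^2x_j+Hb_1x_j+\mathrm{opt}(\Gamma,x_j,a_j)+\mathrm{opt}(H,x_1,a_1,\dots,x_j).$$

The last term belongs to a prefix of a second chain. Thus $T^2$ prefixes of each of two chains give the product of a $T\times I$ and an $I\times T$ matrix.

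Take $I=N$ and $T=\lceil N^{\lambda/(2-\lambda)}\rceil$. Then $n=\Theta(NT)$ and $T^2=\Theta(n^\lambda)$. The $N\times N$ product consists of $O(N^2/T^2)$ such products, each taking $O((NT^2)^{1-\delta})$ time. The total is $O(N^{3-\delta})$.

(ii) Put $T=\lceil N^\gamma\rceil$ and $I=T^2$, so that $n=O(T^3)$. Choose $\gamma>0$ so small that preprocessing takes $O(N)$ time. Divide three copies of the vertex set into groups of sizes $I$, $T$ and $T$ respectively.

For each of the $O(N^3/T^4)$ triples of groups, let $U$ and $V$ be $0$ on edges and $1$ elsewhere, and build $\Gamma$. For each vertex $v$, let $c(i)$ be $0$ if $i$ is adjacent to $v$ and $1$ otherwise. Then obtain every $\Phi(g,h)$ by changing $x$ and $a$. This uses $O(T^2)$ changes for each $v$.

A 4-clique exists exactly when some $\Phi(g,h)$ is zero with $g,h,v$ mutually adjacent. The total time is

$$O\big((N^3/T^4)\cdot NT^2\cdot T^{2-3\delta}\big)=O(N^4/T^{3\delta}).$$

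(iii) The conjecture, in a form shown equivalent in [9], says that even after polynomial preprocessing, a Boolean $N\times N$ matrix cannot be multiplied by $N$ vectors arriving online in $O(N^{3-\delta'})$ time. Take $I=T=N$ and $V=0$. Let $U$ and $c$ be the complements of the transposed matrix and of the current vector. Entry $g$ of the product is $1$ exactly when $\Phi(g,1)=0$. Each vector uses $O(N)$ changes on a chain of length $O(N^2)$, so the total time is $O(N^{3-2\delta})$. ■

Neither our algorithms nor these reductions use fast matrix multiplication, so they are *combinatorial* in the customary informal sense. The combinatorial Boolean matrix multiplication and 4-clique hypotheses say that such algorithms need $N^{3-o(1)}$ and $N^{4-o(1)}$ time respectively. Under these hypotheses, the exponents in Theorem 5 for $q\le n$ and in Theorem 4 are optimal among combinatorial algorithms. Our use of 4-cliques follows Jin and Xu [12], who obtained the exponent $2/3$ for dynamic range mode.

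We make no such claim for general algorithms. In particular, truly subcubic all-pairs shortest paths has recently been announced [2], so the $(\min,+)$ product should not be assumed to need cubic time.

## 7. Conclusion

For polynomially bounded dimensions, the optimum cost of a matrix chain can be updated in sublinear expected time, all subchains can be solved in nearly quadratic expected time, and the work bound of Hu and Shing can be met in $O(\log^2n)$ parallel time. All three results rest on Theorem 1, which leaves only $O(\log(nW))$ arguments to consider at each bridge.

We do not know whether the dependence on $W$ can be removed. For general algorithms, the best update exponent is at most $2/3$ and, under the online matrix-vector conjecture, at least $1/2$. Its exact value remains open.
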